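\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Low-Dimensional Dynamics of Finite Populations of Pulse-Coupled Oscillators, from Broad to Instantaneous Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paz\'o and Montbri\'o reduced the Winfree model to two ordinary differential equations by first taking the population to be infinite. We prove a reduction for a finite population of $N$ oscillators that is uniform in the pulse width and includes instantaneous pulses. We assume independent Lorentzian frequencies, positive coupling, a sinusoidal Type-II phase response curve that vanishes at the pulse, and initial phases that do not concentrate at the other zero of that curve. Consider time windows of fixed length, lying between times of order $\log N$ and $N/\log^6N$, on which the order parameter stays away from the unit circle. With probability as close to one as desired, the population follows \emph{three} ordinary differential equations on all such windows, with error $O((\sqrt{t/N}+N^{-1/3})\log^3N)$. The condition on the order parameter is automatic for instantaneous pulses, for pulses of fixed width, and for all widths at weak coupling. The third variable measures the density of quiescent oscillators at the pulse. It decouples when the width is much larger than $1/N$. When the width is much smaller than $1/N$ it changes the dynamics at order one, and the two known equations fail. For instantaneous pulses and the response curve $-\sin\theta$, we compute the stability boundary of the corrected equations exactly.
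\end{abstract}
\maketitle

\section{Introduction}

Winfree's model \cite{Win67} describes oscillators that emit one pulse per cycle and react to the pulses of the others through a phase response curve (PRC). Ariaratnam and Strogatz found its phase diagram for one broad pulse \cite{AS01}. Paz\'o and Montbri\'o \cite{PM14} then observed that, for a sinusoidal PRC, the model falls within the theory of Ott and Antonsen (OA) \cite{OA08,OA09,OHA11}. For Lorentzian frequencies they obtained two ordinary differential equations (ODEs) for the order parameter, and used them to compare pulses of all widths, down to Dirac pulses.

This theory has since been extended in several directions. Attraction to the OA manifold was established in further settings \cite{PD16,DF18}, and Cestnik and Pikovsky described the transients exactly \cite{CP22}. The reduction was adapted to other pulse shapes \cite{GMP17}, to heterogeneous and non-infinitesimal PRCs \cite{PMG19,PG20}, and to mixtures of oscillatory and excitable elements \cite{OS16}. Several of these works include Dirac pulses.

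In all these reductions the number $N$ of oscillators is sent to infinity first. The classical mean-field estimate \cite{Lan05,DF18} connects them to finite populations only for times of order $\log N$, with constants that diverge as the pulse narrows. Longer times have been reached in special regimes, such as oscillator death at strong coupling \cite{Ryoo} and certain invariant manifolds of identical Kuramoto oscillators \cite{KL26}. Paz\'o and Montbri\'o pointed out that the limits of large populations and of brief pulses need not commute, as Zillmer \emph{et al.} had found for integrate-and-fire neurons \cite{ZLPT07}. They therefore left finite populations with instantaneous pulses outside their theory. To our knowledge, the macroscopic equations for that case have not been found.

Here we derive them, within one theorem that covers every pulse width. We work with Lorentzian frequencies, positive coupling and the Type-II PRCs for which the phase diagrams of \cite{PM14} are drawn. Under a mild condition on the initial phases, the population stays near the OA manifold for times almost of order $N$. While the order parameter keeps away from the unit circle, its motion on windows of fixed length is governed by three ODEs. The two ODEs of \cite{PM14} are recovered when the pulse width is much larger than $1/N$, and they fail when it is much smaller.

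The third equation comes from the oscillators with nearly zero natural frequency, which stop rotating and gather near the phase of the pulse. A continuum of them has positive density there, and contributes to the mean field however narrow the pulse is. In a finite population they are separated by gaps of order $1/N$, and a narrower pulse misses them.

\section{The Winfree Model}

The phases obey
\begin{equation}
\dot\theta_j=\omega_j+\varepsilon Q(\theta_j)h(t),\qquad h(t)=\frac1N\sum_{k=1}^NP_n(\theta_k),
\label{model}
\end{equation}
with
\[
Q(\theta)=\sin\beta-\sin(\theta+\beta),\qquad P_n(\theta)=4^n\binom{2n}{n}^{-1}\cos^{2n}\frac\theta2 .
\]
Throughout, $\varepsilon>0$ and $|\beta|<\pi/2$, so that $b=\varepsilon\cos\beta>0$. The PRC vanishes at $0$ and at $\theta_*=\pi-2\beta$. It is negative on $(0,\theta_*)$ and positive on $(\theta_*-2\pi,0)$.

The pulse $P_n$ is that of \cite{PM14}. It has integral $2\pi$ and width of order $n^{-1/2}$. Since $4^n\binom{2n}n^{-1}\le2\sqrt n$ and $\cos(\theta/2)\le e^{-\theta^2/8}$ for $|\theta|\le\pi$, we have on that range
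\begin{equation}
P_n(\theta)+|\theta P_n'(\theta)|\le C\sqrt n\,e^{-n\theta^2/10}\le C'/|\theta| ,
\label{pulse}
\end{equation}
with absolute constants. We write $A(t)=\int_0^th$ for the accumulated mean field.

The value $n=\infty$ denotes instantaneous pulses, that is, $2\pi$ times a Dirac mass at $\theta=0$. Such equations need an interpretation \cite{KLF21}, and we use the following one. Between firings, $\dot\theta_j=\omega_j$. Oscillator $k$ fires when it reaches $2\pi\mathbb Z$ at a positive time. Its speed there is $|\omega_k|$, because $Q(0)=0$, so $A$ jumps by $2\pi/(N|\omega_k|)$. All phases are then carried along the flow of $\varepsilon Q$ for a time equal to the jump. Simultaneous jumps add.

A kick cannot carry a phase onto or across a zero of $Q$. Between two firings, an oscillator must also traverse an arc on which the kicks oppose its motion. Hence
\begin{equation}
\text{two firings of oscillator $k$ are at least $(\pi-2|\beta|)/|\omega_k|$ apart,}
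\label{refractory}
\end{equation}
and the dynamics is defined for all time.

The frequencies $\omega_j$ are independent, with law $d\mu=g(\omega)\,d\omega$, where
\[
g(\omega)=\frac{\Delta/\pi}{(\omega-\omega_0)^2+\Delta^2},\qquad \zeta=\omega_0+i\Delta,\qquad \Delta>0 .
\]
The initial phases are deterministic. We label the oscillators so that they are $\theta_*-2\pi<x_1\le\dots\le x_N\le\theta_*$. Let $d_j$ be the distance on the circle from $x_j$ to $\theta_*$, and put $\eta=N^{-1/3}$. We assume that, for a constant $M$,
\begin{equation}
\#\{j:d_j\le u\}\le MNu\qquad\text{for all }u\ge\eta .
\label{H}
\end{equation}
This holds for equally spaced phases and for equal phases different from $\theta_*$. It also holds, with probability tending to one, for independent phases with a bounded density. If these are drawn independently of the frequencies, one may condition on them.

\section{Low-dimensional dynamics of a finite population}

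Our macroscopic variables are the order parameters $Z_m=N^{-1}\sum_je^{im\theta_j}$ and
\begin{equation}
Y(t)=\frac1{G(t)},\qquad G(t)=\int_0^te^{-b[A(t)-A(s)]}\,ds .
\label{Y}
\end{equation}
We shall see that the quiescent oscillators sit at $\theta_j\approx\omega_j/Y$. Thus $g(0)Y$ is their density at the pulse.

For $|Z|<1$ let $\mathcal K(Z,\theta)=(1-|Z|^2)/|e^{i\theta}-Z|^2$, and define
\[
h_n(Z)=\frac1{2\pi}\int_{-\pi}^{\pi}P_n(\theta)\mathcal K(Z,\theta)\,d\theta,\qquad h_\infty(Z)=\mathcal K(Z,0),
\]
\[
F(Z)=\varepsilon\Big[iZ\sin\beta+\tfrac12\big(e^{-i\beta}-e^{i\beta}Z^2\big)\Big]=-\tfrac\varepsilon2e^{i\beta}(Z-1)(Z-e^{i\theta_*}).
\]
In complex form, the two ODEs of Paz\'o and Montbri\'o are
\begin{equation}
\dot Z=i\zeta Z+h_n(Z)F(Z).
\label{two}
\end{equation}
We replace them by
\begin{equation}
\dot Z=i\zeta Z+\mathcal H\,F(Z),\qquad \dot y=b\,\mathcal H\,y-y^2,\qquad \mathcal H=h_n(Z)+D(y).
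\label{three}
\end{equation}
For finite $n$, the correction is the time-independent function
\begin{equation}
D(y)=\frac1N\sum_{|\omega_j|\le\eta}P_n(\omega_j/y)-g(0)\int_{-\eta}^{\eta}P_n(\omega/y)\,d\omega .
\label{D}
\end{equation}
For $n=\infty$ it is $D(y)=-2\pi g(0)y$, so that the system is deterministic and independent of $N$:
\begin{equation}
\dot Z=i\zeta Z+\mathcal H\,F(Z),\qquad \dot y=b\,\mathcal H\,y-y^2,\qquad
\mathcal H=\frac{1-|Z|^2}{|1-Z|^2}-\frac{2\Delta\,y}{\omega_0^2+\Delta^2}.
\label{dirac}
\end{equation}
Errors are measured by
\[
\delta(t)=\big(\sqrt{t/N}+N^{-1/3}\big)\log^3N .
\]

\begin{theorem}\label{main}
Fix $\omega_0\in\mathbb R$, $\Delta,\varepsilon,M,L>0$, $|\beta|<\pi/2$ and $\alpha,r\in(0,1)$. There are constants $C_0,C$, and a constant $r_0<1$ independent of $r$ and $L$, with the following property. Call $t$ \emph{admissible} if $t\ge C_0\log N$ and $\delta(t)\le1/C$. If $N$ is large and \eqref{H} holds, then with probability at least $1-\alpha$ the following statements hold simultaneously for all $n\in\{1,2,\dots,\infty\}$.

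(a) At every admissible time, $|Z_m(t)-Z_1(t)^m|\le Cm\,\delta(t)$ for all $m\ge1$.

(b) Let $s\le t\le s+L$ be admissible, and suppose that $|Z_1|\le r$ on $[s,t]$. Then the solution of \eqref{three} with $(Z,y)(s)=(Z_1(s),Y(s))$ exists on $[s,t]$, and
\[
\sup_{[s,t]}\big(|Z_1-Z|+|Y-y|\big)\le C\,\delta(t).
\]

(c) If $n=\infty$, then $|Z_1|\le r_0$ at every admissible time. The same is true for all $n$ if $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\omega_0,\Delta,\alpha$. It is also true for any fixed finite $n$ and any $\varepsilon$, with $r_0$ and $C$ then depending on $n$.
\end{theorem}

Part (a) is the finite-$N$ form of convergence to the OA manifold, on which $Z_m=Z_1^m$. By (b) and (c), a population with instantaneous pulses follows \eqref{dirac} on all admissible windows, at every positive coupling.

The next result locates the range of validity of the two ODEs. Recall that $n\sim N^2$ corresponds to a pulse width of order $1/N$.

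\begin{theorem}\label{width}
Under the same assumptions, let $n=n(N)$ and $N\to\infty$. Fix a sequence $t_N=o(N/\log^6N)$. With probability at least $1-\alpha-o(1)$, statements (i) and (ii) hold uniformly over the intervals $[s,t]$ of Theorem~\ref{main}(b) with $t\le t_N$.

(i) If $n/N^2\to0$, then $Z_1$ stays within $o(1)$ of the solution of \eqref{two} started at $Z_1(s)$.

(ii) If $n/N^2\to\infty$ or $n=\infty$, then $(Z_1,Y)$ stays within $o(1)$ of the solution of \eqref{dirac} started at $(Z_1(s),Y(s))$. Moreover, \eqref{two} fails. There are $\tau\in(0,L]$ and $c>0$, independent of $N$, such that whenever $t=s+\tau$, the solution of \eqref{two} started at $Z_1(s)$ ends at distance at least $c$ from $Z_1(t)$.

(iii) If $n/N^2\to\kappa\in(0,\infty)$, the correction remains random. For each $y>0$, $D(y)$ converges in law to
\[
\sqrt{\pi\kappa}\sum_{u\in\Xi}e^{-\kappa u^2/(4y^2)}-2\pi g(0)y ,
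\]
where $\Xi$ is a Poisson process on $\mathbb R$ of intensity $g(0)$.
\end{theorem}

The proofs occupy the next two sections. Constants $c,C>0$ may change from line to line. They depend on the quantities fixed in Theorem~\ref{main}, but not on $N$, $n$ or time.

\section{Oscillators under a prescribed mean field}

We first treat $A$ as given. The estimates of this section hold for all choices of $A$ at once, so they can later be applied to the field generated by the population.

A \emph{drive} is a nondecreasing right-continuous function $A$ with $A(0)=0$ that is either $C^1$ or piecewise constant with locally finitely many jumps. In an equation $dX=F_0(X)\,dt+F_1(X)\,dA$, each jump is traversed along the flow of $F_1$, and integrals against $dA$ are taken along that flow. Reparametrizing by $t+A$ gives an ODE, so the usual chain rule applies. A state reached partway through a jump is the state produced by a truncated drive.

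Let $\vartheta(t;\omega,x)\in\mathbb R$ solve
\[
d\vartheta=\omega\,dt+\varepsilon Q(\vartheta)\,dA,\qquad \vartheta(0)=x .
\]
For the drive of the population, $\theta_j(t)=\vartheta(t;\omega_j,x_j)$. The function $\vartheta$ increases with $x$, and it increases by $2\pi$ when $x$ does. It also increases with $\omega$, since for $t>0$
\begin{equation}
\partial_\omega\vartheta=\int_0^t\exp\Big(\varepsilon\int_s^tQ'(\vartheta)\,dA\Big)ds>0 .
\label{mono}
\end{equation}
Zeros of $Q$ are crossed only in the direction of $\omega$. In each turn, the drive opposes the motion on an arc of length at least $\pi-2|\beta|$. Therefore, whatever the drive,
\begin{equation}
|\vartheta(t;\omega,x)-x|\le C(1+|\omega|t).
\label{winding}
\end{equation}

\subsection{Averaging over the frequency}

The first lemma is the OA argument \cite{OA08,OA09}, applied to the Riccati equation for $e^{i\vartheta}$ \cite{WS94,MMS09}. We need it with constants independent of the drive. Define $W(t;x)$ and $v(t)$ by
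\begin{align*}
dW&=i\zeta W\,dt+F(W)\,dA, & W(0)&=e^{ix},\\
dv&=2\Delta(1-v)\,dt-\varepsilon v\,dA, & v(0)&=0 .
\end{align*}

\begin{lemma}\label{oa}
For $t>0$, all $x,x',\theta$ and all $m\ge1$,
\begin{gather}
1-|W(t;x)|^2\ge v(t)>0,\qquad |W(t;x)-W(t;x')|\le2e^{-\Delta t},\qquad \int e^{im\vartheta}\,d\mu=W(t;x)^m,
\label{W}\\
\sum_{\omega:\ \vartheta(t;\omega,x)\in\theta+2\pi\mathbb Z}\frac{2\pi g(\omega)}{\partial_\omega\vartheta}=\mathcal K(W(t;x),\theta).
\label{roots}
\end{gather}
\end{lemma}

\begin{proof}
The variable $z=e^{i\vartheta}$ obeys $dz=i\omega z\,dt+F(z)\,dA$. Consider this equation for $\operatorname{Im}\omega\ge0$. Then
\[
d(1-|z|^2)=2\operatorname{Im}\omega\,|z|^2\,dt-\varepsilon\operatorname{Re}(e^{i\beta}z)(1-|z|^2)\,dA .
\]
Hence $|z|\le1$, and comparison at $\omega=\zeta$ gives $1-|W|^2\ge v$. The solution is holomorphic in $\omega$ in the upper half-plane and continuous up to the real axis. Since $g$ is the Poisson kernel of that half-plane at $\zeta$, we get $\int z^m\,d\mu=W^m$.

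Two solutions with the same $\omega$ satisfy
\[
d(z-z')=(z-z')\Big[i\omega\,dt+\varepsilon\big(i\sin\beta-\tfrac12e^{i\beta}(z+z')\big)dA\Big].
\]
So $e^{-i\omega t}(z-z')$ is bounded in the half-plane, by $2e^{\varepsilon A(t)}$. Its modulus is at most $2$ on the real axis, hence also at $\zeta$ by the Poisson formula. This proves \eqref{W}.

Both sides of \eqref{roots} are $2\pi$ times the density of $\vartheta$ modulo $2\pi$ under $\mu$. For the left side this is a change of variables, and for the right side it follows from the Fourier coefficients in \eqref{W}. Both sides are continuous in $\theta$. Indeed, the sum converges locally uniformly, because $\partial_\omega\vartheta\ge te^{-\varepsilon A(t)}$ and $|\vartheta-x-\omega t|\le2\varepsilon A(t)$. They therefore agree everywhere.
\end{proof}

We abbreviate $W(t)=W(t;0)$. Note that $\vartheta(t;0,0)=0$, and that $\partial_\omega\vartheta(t;0,0)=G(t)$ by \eqref{mono}. Keeping only this root in \eqref{roots}, and using $\mathcal K(Z,\theta)\le4/(1-|Z|^2)$, we find
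\begin{equation}
2\pi g(0)Y\le h_\infty(W),\qquad h_n(W(t;x))\le4/v(t)\quad\text{for all }n\le\infty\text{ and all }x.
\label{Ybound}
\end{equation}

\subsection{The output of one oscillator}

Fix $s\le t$ and put $a=A(t)-A(s)$. For $\omega\neq0$, define the \emph{output} of an oscillator by
\[
E(\omega,x)=\int_s^tP_n(\vartheta(\tau;\omega,x))\,d\tau\quad(n<\infty),\qquad
E(\omega,x)=\frac{2\pi}{|\omega|}\#\{\text{firings in }(s,t]\}\quad(n=\infty).
\]
In the second case the drive is piecewise constant. For the drive of the population,
\begin{equation}
a=\frac1N\sum_jE(\omega_j,x_j).
\label{self}
\end{equation}

Let $S_n(\theta)=\int_0^\theta(P_n-1)$. The chain rule applied to $S_n(\vartheta)$ gives
\begin{equation}
E=t-s+\frac1\omega\Big\{S_n(\vartheta(t))-S_n(\vartheta(s))+\varepsilon\int_s^t[Q(1-P_n)](\vartheta)\,dA\Big\}.
\label{parts}
\end{equation}
This remains true for $n=\infty$ if we set $QP_\infty=0$ and $S_\infty(\theta)=2\pi\lfloor\theta/2\pi\rfloor-\theta$ for $\omega>0$, with the ceiling in place of the floor for $\omega<0$.

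The functions $S_n$ and $Q(1-P_n)$ are periodic. By \eqref{pulse} and $|Q(\theta)|\le|\theta|$, their suprema and their variations over a period are bounded \emph{uniformly in $n$}. In particular,
\begin{equation}
|E-(t-s)|\le C_1(1+a)/|\omega| .
\label{crude}
\end{equation}

For finite $n$ let $T(\tau;x)=\int_{-\eta}^\eta P_n(\vartheta(\tau;\omega,x))\,d\mu$. For $n=\infty$, let $T(\tau;x)$ be the part of the sum \eqref{roots}, at $\theta=0$, that comes from roots $|\omega|\le\eta$. In both cases $T\ge0$.

\begin{lemma}\label{fast}
For $s>0$ and every $n\le\infty$,
\[
\int_{|\omega|>\eta}E(\omega,x)\,d\mu=\int_s^t\big[h_n(W(\tau;x))-T(\tau;x)\big]\,d\tau .
\]
\end{lemma}

\begin{proof}
For finite $n$ this follows from Lemma~\ref{oa} and Fubini's theorem. For $n=\infty$, define $\varpi_k(\tau)$ by $\vartheta(\tau;\varpi_k,x)=2\pi k$. Kicks fix the point $2\pi k$, so $\varpi_k$ is continuous. Between kicks, $\dot\varpi_k=-\varpi_k/\partial_\omega\vartheta$. The nonzero frequencies that fire at level $2\pi k$ during $(s,t]$ are those swept by $\varpi_k$, each once. The substitution $\omega=\varpi_k(\tau)$ turns $2\pi g(\omega)|d\omega|/|\omega|$ into $2\pi g(\varpi_k)\,d\tau/\partial_\omega\vartheta$. Sum over $k$ and use \eqref{roots}.
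\end{proof}

\subsection{Sampling the frequencies}

The next lemma replaces the usual Gronwall estimate. Its proof uses bracketing and chaining, as in empirical process theory \cite{VW96}.

\begin{lemma}\label{sample}
With probability at least $1-1/N$ the following holds. Let $A$ be any drive, let $0\le\tau\le t$ with $1\le t\le N$, and let $f$ be a piecewise $C^1$, $2\pi$-periodic function whose supremum norm and variation over a period are at most $1$. Let $w(\omega)$ be $1$ or $1/\omega$, multiplied by the indicator of $(\eta,\infty)$ or of $(-\infty,-\eta)$. Then
\begin{equation}
\Big|\frac1N\sum_j\Big[w(\omega_j)f(\vartheta(\tau;\omega_j,x_j))-\int w(\omega)f(\vartheta(\tau;\omega,x_j))\,d\mu\Big]\Big|\le C\delta(t).
\label{lln}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: rectangles.} With probability at least $1-1/N$, every interval $B$ of indices and every real interval $I$ satisfy
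\begin{equation}
\Big|\sum_{j\in B}\big(1_I(\omega_j)-\mu(I)\big)\Big|\le C\big(\sqrt{|B|\mu(I)\log N}+\log N\big).
\label{rect}
\end{equation}
If the endpoints of $I$ are quantiles of $\mu$ of order $k/N$, this is Bernstein's inequality with a union bound over $O(N^4)$ pairs $(B,I)$. Any other interval lies between two such intervals, the inner one possibly empty, whose measures differ by at most $2/N$. The rest of the proof is deterministic.

\emph{Step 2: nested sets.} Let $U_1\subset\dots\subset U_N$ be subsets of an interval $I$ with $\mu(I)=p$, each a union of at most $k$ intervals. We claim that
\begin{equation}
\Big|\sum_j\big(1_{U_j}(\omega_j)-\mu(U_j)\big)\Big|\le C\big(\sqrt{kNp}+k\big)\log^2N .
\label{nested}
\end{equation}
For a constant family this follows from \eqref{rect} and the Cauchy--Schwarz inequality. If $Np\le k$, it follows by applying \eqref{rect} to $I$.

Otherwise, choose a power of two $\ell$ with $\ell\le\sqrt{kN/p}<2\ell$. Put $U_0=\emptyset$, and $U_j=U_N$ for $j>N$. Write $j(q)=q\lfloor j/q\rfloor$. The families $U_{j(\ell)}$ and $U_{j(\ell)+\ell}$ bracket $U_j$. By telescoping, the sums of their measures differ by at most $\ell p\le\sqrt{kNp}$. So it suffices to treat a nested family with $V_j=V_{j(\ell)}$.

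Such a $V_j$ is the disjoint union of $V_0$ and the sets $V_{j(q)}\setminus V_{j(2q)}$, for $q=\ell,2\ell,4\ell,\ldots\le N$. The constant family $V_0$ has been dealt with. For a given $q$, the nonempty differences are the sets $V_{(2i+1)q}\setminus V_{2iq}$, each attached to a block of at most $q$ indices. These sets are disjoint. There are at most $N/q$ of them, and each consists of at most $2k$ intervals. By \eqref{rect} and Cauchy--Schwarz, level $q$ contributes at most
\[
C\sqrt{(kN/q)\,qp\log N}+C(kN/q)\log N\le C\sqrt{kNp}\,\log N .
\]
There are $O(\log N)$ levels, which proves \eqref{nested}.

\emph{Step 3: one frequency band.} Restrict $\omega$ to a band $I=\pm(\Omega,2\Omega]$. There $w$ is a signed mixture of indicators of subintervals, of total mass at most $\sup_I|w|$. Likewise, $f$ is a signed mixture of indicators of arcs, of bounded total mass. So suppose that $w$ and $f$ are such indicators.

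The indicator of an arc is a difference of two step functions $\nu$, each of the form $\lfloor(\theta-\theta_0)/2\pi\rfloor$ or $\lceil(\theta-\theta_0)/2\pi\rceil-1$. Since $x_1\le x_j<x_1+2\pi$, the function
\[
\omega\mapsto\nu(\vartheta(\tau;\omega,x_j))-\nu(\vartheta(\tau;\omega,x_1))
\]
is the indicator of a set that increases with $j$. Thus $w\,f(\vartheta(\tau;\cdot,x_j))$ is the indicator of a set independent of $j$, plus a difference of indicators of two nested families. By \eqref{mono} and \eqref{winding}, all these sets consist of at most $k=C(1+\Omega t)$ intervals within $I$. By \eqref{nested}, the band contributes to \eqref{lln} at most
\[
C\log^2N\ \sup_I|w|\ \big(\sqrt{k\mu(I)/N}+k/N\big).
\]

\emph{Step 4: summation.} For $\eta\le\Omega\le1$ we have $\sup_I|w|\le1/\Omega$ and $\mu(I)\le C\Omega$. The last bound is then at most $C\log^2N\,[1/(\eta N)+t/N]^{1/2}$. For $1\le\Omega\le\sqrt{N/t}$ we have $\sup_I|w|\le1$ and $\mu(I)\le C/\Omega$, and the bound is at most $C\log^2N\sqrt{t/N}$. There are $O(\log N)$ dyadic bands in these two ranges. Beyond them $|wf|\le1$. The remaining tails have measure $O(\sqrt{t/N})$, and by \eqref{rect} they contain a fraction $O(\delta(t))$ of the frequencies. Since $(\eta N)^{-1/2}=N^{-1/3}$, this proves \eqref{lln}.
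\end{proof}

\section{Closure of the equations}

From now on $A$ is the drive of the population, $N$ is large, and \eqref{rect} holds.

\subsection{The quiescent oscillators}

The mean field cannot stay small. By \eqref{rect}, a fraction at least $p_0=\mu([4C_1,\infty))/2$ of the oscillators have $\omega_j\ge4C_1$. If $a\le1$ on a time interval of unit length, then \eqref{crude} gives each of them an output of at least $1/2$. By \eqref{self}, $a\ge p_0/2$ on every unit interval. Hence there are deterministic constants $\lambda>0$ and $C_2\ge1$ such that
\begin{equation}
e^{-b[A(t)-A(s)]}\le C_2e^{-2\lambda(t-s)}\quad(0\le s\le t),\qquad G\le C,\qquad Y\ge c .
\label{contract}
\end{equation}

\begin{lemma}\label{slow}
There are $c_1\in(0,1)$ and $C_0$ with the following property. Suppose that $x\in(\theta_*-2\pi,\theta_*)$ is at distance $d\ge1/N$ from $\theta_*$ on the circle, and that $|\omega|\le c_1d$. Then $\vartheta(\cdot;\omega,x)$ stays in $(\theta_*-2\pi,\theta_*)$, and for $t\ge C_0\log N-1$,
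\[
|\partial_\omega\vartheta-G|\le CG\,(|\omega|+N^{-4}).
\]
If also $|\omega|\ge N^{-2}$, then at these times
\[
|\vartheta-\omega G|\le CG\omega^2\le\tfrac12|\omega|G .
\]
In particular, such an oscillator no longer reaches $2\pi\mathbb Z$.
\end{lemma}

\begin{proof}
The coordinate $\xi=2\cos\beta\,\sin(\vartheta/2)/\cos(\vartheta/2+\beta)$ maps $(\theta_*-2\pi,\theta_*)$ onto $\mathbb R$. It satisfies
\[
d\xi=\omega q(\xi)\,dt-b\xi\,dA,\qquad q(\xi)=\frac{d\xi}{d\vartheta}=1+\xi\tan\beta+\frac{\xi^2}{4\cos^2\beta}\ge\cos^2\beta .
\]
Initially $|\xi|\le X:=2\pi/d$. Write $q=1+\xi q_1$. If $c_1$ is small, then $|\omega|\le\lambda$, and $|\omega q_1|,|\omega q'|\le\lambda$ as long as $|\xi|\le2C_2X$. During that time, we apply \eqref{contract} and variation of constants to
\[
d\xi=\omega\,dt+\xi\,(\omega q_1\,dt-b\,dA).
\]
This gives
\[
|\xi(t)|\le C_2Xe^{-\lambda t}+C_2|\omega|/\lambda<2C_2X .
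\]
Jumps decrease $|\xi|$, so the bound holds for all time.

The derivative $\chi=\partial_\omega\xi$ obeys $d\chi=q\,dt+\chi(\omega q'\,dt-b\,dA)$ with $\chi(0)=0$. In the same way, $|\chi|\le C(1+X^2e^{-\lambda t})$. Put $\sigma=|\omega|+N^{-4}$. Since $X\le2\pi N$, there is $t_1=C\log N$ after which $|\xi|\le C\sigma$ and $|\chi|\le C$.

Subtracting the equation $dG=dt-bG\,dA$, we obtain
\begin{align*}
d(\xi-\omega G)&=\omega(q-1)\,dt-b(\xi-\omega G)\,dA,\\
d(\chi-G)&=(q-1+\omega q'\chi)\,dt-b(\chi-G)\,dA .
\end{align*}
After $t_1$ the source terms are $O(|\omega|\sigma)$ and $O(\sigma)$. By \eqref{Y}, they contribute $O(|\omega|\sigma G)$ and $O(\sigma G)$ at time $t$.

The values at $t_1$ are bounded. Since $G(t)\ge e^{-b[A(t)-A(t-1)]}$, they are multiplied by
\[
e^{-b[A(t)-A(t_1)]}\le C_2\,G(t)\,e^{-2\lambda(t-1-t_1)}\le N^{-4}G(t),
\]
provided that $C_0$ is large. Thus $|\xi-\omega G|\le CG(\omega^2+N^{-4})$ and $|\chi-G|\le CG\sigma$.

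Finally, $\vartheta=\xi+O(\xi^2)$, $\partial_\omega\vartheta=\chi/q$ and $G\le C$. These give the stated bounds. The constants do not grow when $c_1$ decreases, so we may also arrange that $C|\omega|\le1/2$.
\end{proof}

We enlarge $C_0$ so that $2e^{-\Delta t}\le1/N$ for $t\ge C_0\log N-1$.

\subsection{The good event}

Let $J=\{j:d_j<\eta/c_1\}$. By \eqref{H}, $|J|\le C\eta N$. For $j\notin J$, Lemma~\ref{slow} applies to $x_j$ and all $|\omega|\le\eta$. Besides \eqref{rect}, we require that
\begin{gather}
\#\{j:|\omega_j|\le u\}\le\Lambda Nu\quad\text{for all }u>0,\qquad \Lambda=8\|g\|_\infty/\alpha,
\label{daniels}\\
\frac1N\sum_{j\in J}\frac1{|\omega_j|}\le C\eta\log N,\qquad
\frac1N\sum_{j\notin J,\ |\omega_j|>c_1d_j}\frac1{|\omega_j|}\le C .
\label{markov}
\end{gather}

Daniels' theorem \cite{Dan45} states that the empirical distribution function $\Phi_N$ of independent uniform variables on $[0,1]$ satisfies $\mathbb P(\sup_u\Phi_N(u)/u\ge K)=1/K$ for $K\ge1$. Applied to the variables $\mu([-|\omega_j|,|\omega_j|])$, it shows that \eqref{daniels} fails with probability at most $\alpha/4$. Property \eqref{daniels} implies that all $|\omega_j|\ge N^{-2}$. By integration over level sets, it also implies that
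\begin{equation}
\frac1N\sum_j\varphi(|\omega_j|)\le\Lambda\int_0^\infty\varphi\qquad\text{for every nonincreasing }\varphi\ge0 .
\label{layer}
\end{equation}

For \eqref{markov}, use $\int_{|\omega|\ge u}d\mu/|\omega|\le C(1+\log^+(1/u))$. Take $u=N^{-2}$ in the first sum and $u=c_1d_j$ in the second. By \eqref{H}, $N^{-1}\sum_{j\notin J}\log(\pi/d_j)\le\pi M$. Markov's inequality then shows that, for $C$ large, each bound in \eqref{markov} fails on the event \eqref{daniels} with probability at most $\alpha/4$.

All these conditions therefore hold with probability at least $1-\alpha$, on an event that does not depend on $n$. We work on that event.

\subsection{Proof of Theorem~\ref{main}}

\emph{Part (a).} Apply Lemma~\ref{sample} with $w=1$ to $\cos m\theta$ and $\sin m\theta$. By \eqref{daniels}, the band $|\omega|\le\eta$ contributes $O(\eta)$. With \eqref{W}, this gives
\begin{equation}
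|Z_m(t)-W(t)^m|\le Cm\,\delta(t).
\label{ZW}
\end{equation}
Since $|Z_1^m-W^m|\le m|Z_1-W|$, part (a) follows.

\emph{A balance equation.} Let $C_0\log N-1\le s\le t\le\min(s+L,N)$. In \eqref{self}, express the outputs with $|\omega_j|>\eta$ by \eqref{parts}. Apply Lemma~\ref{sample} to each term, including the integrand of the $dA$ integral. This replaces these outputs by $\int_{|\omega|>\eta}E(\omega,x_j)\,d\mu$, with total error $O((1+a)\delta(t))$.

By \eqref{crude} and \eqref{markov}, the indices in $J$ contribute $O((1+a)\eta\log N)$, both to these integrals and to the outputs with $|\omega_j|\le\eta$. Lemma~\ref{fast} now yields
\begin{equation}
a=\frac1N\sum_{j\notin J}\int_s^t\big[h_n(W(\tau;x_j))-T(\tau;x_j)\big]d\tau
+\frac1N\sum_{j\notin J,\ |\omega_j|\le\eta}E(\omega_j,x_j)+O\big((1+a)\delta(t)\big).
\label{balance}
\end{equation}

\emph{Part (b).} Write $\delta=\delta(t)$, which we may take as small as we wish. By \eqref{ZW} and \eqref{W}, all $W(\tau;x)$ with $\tau\in[s,t]$ lie in the disc of radius $(1+r)/2$. The functions $h_n$ are positive and harmonic, with $h_n(0)=1$. They are therefore bounded and Lipschitz on each closed disc of radius less than one, uniformly in $n$. So $h_n(W(\tau;x_j))=h_n(W(\tau))+O(1/N)$. By \eqref{Ybound} and \eqref{contract}, $c\le Y\le C$ on $[s,t]$.

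Let $j\notin J$. By Lemma~\ref{slow}, the map $\omega\mapsto\vartheta(\tau;\omega,x_j)$ has derivative $G(1+O(\eta))$ on $[-\eta,\eta]$. It sends the endpoints to $\pm\eta G(1+O(\eta))$. Moreover, $g=g(0)(1+O(\eta))$ on this band. For finite $n$, we change variables and use $P_n\le C/|\theta|$ near the endpoints to get
\[
T(\tau;x_j)=g(0)Y\int_{-\eta/Y}^{\eta/Y}P_n(\theta)\,d\theta+O(\eta)=g(0)\int_{-\eta}^{\eta}P_n(\omega/Y)\,d\omega+O(\eta).
\]
For $n=\infty$ there is exactly one root in the band, and $T(\tau;x_j)=2\pi g(0)Y+O(\eta)$.

Consider next the second sum in \eqref{balance}. For $n=\infty$ it vanishes, by Lemma~\ref{slow}. For finite $n$, that lemma and $|P_n'|\le C/\theta^2$ give
\[
P_n(\theta_j)=P_n(\omega_j/Y)+O(1)
\]
for each of its at most $\Lambda\eta N$ terms. The terms with $j\in J$ in \eqref{D} total $O(\eta\log N)$, by \eqref{pulse} and \eqref{markov}. In both cases, \eqref{balance} becomes
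\begin{equation}
A(t)-A(s)=\int_s^t\big[h_n(W)+D(Y)\big]d\tau+O\big((1+a)\delta\big).
\label{closed}
\end{equation}

By \eqref{pulse} and \eqref{layer}, $D$ and $D'$ are bounded on compact subsets of $(0,\infty)$, uniformly in $n$ and in large $N$. Hence \eqref{closed} implies $a\le C$. The same argument applies with any $\tau\in[s,t]$ in place of $t$. Therefore
\[
\rho(\tau)=A(\tau)-A(s)-\int_s^\tau\mathcal H(W,Y)\,d\tau'
\]
is $O(\delta)$ on $[s,t]$. This includes the states within a jump, where $\rho$ varies monotonically.

The pair $X=(W,Y)$ satisfies exactly $dX=F_0(X)\,dt+F_1(X)\,dA$, where
\[
F_0(X)=(i\zeta W,-Y^2),\qquad F_1(X)=(F(W),bY).
\]
Thus
\[
X(\tau)=X(s)+\int_s^\tau(F_0+\mathcal HF_1)(X)\,d\tau'+\int_s^\tau F_1(X)\,d\rho .
\]
The total variation of $X$ on $[s,t]$ is at most $C(L+a)\le C$. Integration by parts then shows that the last term is $O(\delta)$.

The field $F_0+\mathcal HF_1$ is that of \eqref{three}. It is uniformly Lipschitz on a fixed convex neighborhood of the range of $X$. Gronwall's inequality and \eqref{ZW} show that the solution of \eqref{three} stays within $C\delta$ of $X$ as long as it remains in that neighborhood. For small $\delta$ it cannot leave it before time $t$. One more use of \eqref{ZW} proves (b).

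\emph{Part (c).} By \eqref{W} and \eqref{ZW}, it suffices to bound $v(t)$ from below. Integrating the equation for $v$ over $[t-1,t]$ gives
\[
v(t)\ge2\Delta\,e^{-2\Delta-\varepsilon[A(t)-A(t-1)]}.
\]
For fixed finite $n$ we have $A(t)-A(t-1)\le2\sqrt n$, which is enough.

For $n=\infty$, Lemma~\ref{slow} shows that the oscillators with $j\notin J$ and $|\omega_j|\le c_1d_j$ do not fire in $(t-1,t]$. By \eqref{refractory}, every other oscillator has output at most $C+2\pi/|\omega_j|$. So \eqref{markov} gives $A(t)-A(t-1)\le C$, which is again enough.

It remains to treat weak coupling with arbitrary finite $n$. Use \eqref{balance} with $L=1$ and $s\in[t-1,t]$. By \eqref{Ybound} and $T\ge0$, the first sum is at most $\int_s^t4/v$. In the second sum, $|\omega_j|/(2Y)\le|\theta_j|\le\pi$ by Lemma~\ref{slow}, and $P_n$ decreases on $[0,\pi]$. By \eqref{layer} and \eqref{Ybound},
\[
\frac1N\sum_{j\notin J,\ |\omega_j|\le\eta}P_n(\theta_j)\le2\pi\Lambda Y\le\frac{4\Lambda}{g(0)v}.
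\]
Put $C_*=4+4\Lambda/g(0)$, which depends only on $\omega_0,\Delta,\alpha$. For small $\delta$, \eqref{balance} gives $a\le2C_*\int_s^t1/v+1$. If $\varepsilon\le\varepsilon_0:=\Delta/(2C_*)$, then
\[
\log\frac{v(t)}{v(s)}=2\Delta\int_s^t\Big(\frac1v-1\Big)-\varepsilon a\ \ge\ \Delta\int_s^t\frac1v-2\Delta-\varepsilon .
\]
Equivalently,
\[
\frac1{v(t)}\le\frac{e^{2\Delta+\varepsilon}}{v(s)}\exp\Big(-\Delta\int_s^t\frac1v\Big).
\]
The right side is an exact derivative in $s$. Integrating over $s\in[t-1,t]$ gives $1/v(t)\le e^{2\Delta+\varepsilon}/\Delta$. None of the lower bounds on $v$ involves $r$ or $L$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{width}}

Fix $y>0$, and let $n$ be finite. From \eqref{D} and $P_n\le2\sqrt n$,
\[
\mathbb E\,D(y)=\int_{-\eta}^\eta P_n(\omega/y)\,[g(\omega)-g(0)]\,d\omega=O(\eta),\qquad \operatorname{Var}D(y)\le C\sqrt n/N .
\]
So $D(y)\to0$ in probability in case (i).

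In cases (ii) and (iii), $\eta\sqrt n\to\infty$, so the subtracted term in \eqref{D} tends to $2\pi g(0)y$. By \eqref{pulse}, the terms of the sum with $|\omega_j|>R/\sqrt n$ have total expectation at most $Ce^{-cR^2}$.

In case (ii), the probability that some $|\omega_j|\le R/\sqrt n$ is at most $CRN/\sqrt n$, which tends to zero for each $R$. Hence $D(y)\to-2\pi g(0)y$ in probability. Also $h_n\to h_\infty$ locally uniformly in the open disc.

In case (iii), the points $N\omega_j$ converge in law to $\Xi$. By Stirling's formula, $N^{-1}P_n(u/(Ny))\to\sqrt{\pi\kappa}\,e^{-\kappa u^2/(4y^2)}$ locally uniformly in $u$. Together with the tail bound above, this proves (iii).

On the good event, $D$ is uniformly Lipschitz on compact sets. The convergence in (i) and (ii) is therefore uniform on the relevant range of $y$, outside a further event of probability $o(1)$. Since $\delta(t_N)\to0$, Theorem~\ref{main}(b) and Gronwall's inequality give the approximations claimed in (i) and (ii).

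Finally, in case (ii), including $n=\infty$, start \eqref{two} and \eqref{three} from $Z_1(s)$, with $y(s)=Y(s)$. Their initial $Z$-velocities differ by $D(Y(s))F(Z_1(s))$. This has modulus at least $c$, because $Y\ge c$, $|Z_1(s)|\le r$, and both zeros of $F$ lie on the unit circle. Both fields are uniformly bounded and Lipschitz nearby. After a short time $\tau$, the two values of $Z$ therefore differ by at least $c\tau-C\tau^2$. Fix $\tau$ so small that this is positive, and apply Theorem~\ref{main}(b). \qed

\section{Instantaneous pulses: the stability boundary}

We illustrate the size of the correction for $\beta=0$ and $\omega_0=1$. For these values and $n=\infty$, the synchronization boundary obtained from \eqref{two} in \cite{PM14} is confined to $\Delta\le2-\sqrt3\approx0.268$.

\begin{proposition}
Let $\beta=0$ and $\omega_0=1$. The equations
\begin{equation}
\Delta=\tanh\psi\tan\phi,\qquad \varepsilon=\frac{1+w/u}{\sinh\psi\cos\phi},\qquad u=\cosh\psi,\quad w=\sin\phi,
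\label{param}
\end{equation}
determine a unique pair $\psi>0$, $\phi\in(0,\pi/2)$. System \eqref{dirac} has exactly one equilibrium with $|Z|<1$ and $y>0$. All its eigenvalues have negative real part if and only if
\begin{equation}
2w(u^2+uw+2w^2-1)>u+w .
\label{hurwitz}
\end{equation}
If the reverse strict inequality holds, there is a pair of nonreal eigenvalues with positive real part.
\end{proposition}

\begin{proof}
We use a half-plane variable, as in \cite{MPR15}. With $V=i(1+Z)/(1-Z)$ and $K=\varepsilon\mathcal H$, system \eqref{dirac} reads
\[
\dot V=\tfrac\zeta2(1+V^2)+KV,\qquad \dot y=Ky-y^2,\qquad \mathcal H=\operatorname{Im}V-2\Delta y/|\zeta|^2 .
\]
At an equilibrium, $K=y>0$. We can write $\zeta=K\cosh(\psi+i\phi)$ uniquely with $\psi>0$ and $0<\phi<\pi/2$. Then $K=1/(u\cos\phi)$ and $\Delta=\tanh\psi\tan\phi$. Taking the root $V$ in the upper half-plane, we find
\[
V=\frac{-\cos\phi+i\sinh\psi}{u-w},\qquad \frac{2\Delta y}{|\zeta|^2}=\frac{2w\sinh\psi}{u^2-w^2},\qquad \mathcal H=\frac{\sinh\psi}{u+w}.
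\]
The condition $K=\varepsilon\mathcal H$ is the second equation of \eqref{param}. At fixed $\Delta$, as $\psi$ decreases from $\infty$ to $0$, $\phi$ increases and the expression for $\varepsilon$ increases strictly from $0$ to $\infty$. This gives existence and uniqueness.

At the equilibrium, $\zeta V+K=-K(uw-i\sinh\psi\cos\phi)$. Perturbations proportional to $e^{Kpt}$ therefore lead to
\[
u-w+\frac{2w}{p+1}=\frac{(u+w)(p+uw+w^2-1)}{p^2+2uwp+u^2+w^2-1}.
\]
Clearing denominators and dividing by $u-w$ gives the characteristic polynomial
\[
p^3+2uw\,p^2+(u^2+uw+2w^2-1)\,p+u(u+w).
\]
Its coefficients are positive, so it has no nonnegative real root. The Routh--Hurwitz criterion finishes the proof.
\end{proof}

As $\psi\to\infty$ the boundary \eqref{hurwitz} is asymptotic to $\varepsilon=2\Delta$, in agreement with the weak-coupling result of \cite{PM14}. At larger coupling the two theories separate. For $u=5/4$ and $w=1/2$, the two sides of \eqref{hurwitz} are $27/16$ and $28/16$. The equilibrium thus has an oscillatory instability at
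\[
\Delta=\sqrt3/5\approx0.346,\qquad \varepsilon=56/(15\sqrt3)\approx2.16,
\]
beyond the largest heterogeneity on the boundary obtained from the two ODEs.

\section{Conclusions}

Under the assumptions of Theorem~\ref{main}, a finite Winfree population has a three-dimensional macroscopic description that is uniform in the pulse width. The description holds on windows of fixed length, up to times of order $N/\log^6N$, while the order parameter stays away from the unit circle. The two equations of Paz\'o and Montbri\'o are its limit for pulses much wider than $1/N$. For much narrower pulses, the contribution $2\pi g(0)y$ of the quiescent oscillators must be removed from the mean field, and $y$ becomes a dynamical variable. At widths of order $1/N$, the reduced equations retain the individual frequencies of the slowest oscillators.

Several questions remain. We have not treated Type-I PRCs, inhibitory coupling, or PRCs with $Q(0)\ne0$. For finite but very narrow pulses at strong coupling, we have not excluded that the order parameter approaches the unit circle. We do not claim that the error $\delta(t)$ or the time range is optimal. The global phase diagram of \eqref{dirac} also remains to be determined.

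\begin{thebibliography}{99}
\bibitem{Win67} A. T. Winfree, J. Theor. Biol. \textbf{16}, 15 (1967).
\bibitem{AS01} J. T. Ariaratnam and S. H. Strogatz, Phys. Rev. Lett. \textbf{86}, 4278 (2001).
\bibitem{PM14} D. Paz\'o and E. Montbri\'o, Phys. Rev. X \textbf{4}, 011009 (2014); arXiv:1305.4044.
\bibitem{OA08} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{OA09} E. Ott and T. M. Antonsen, Chaos \textbf{19}, 023117 (2009).
\bibitem{OHA11} E. Ott, B. R. Hunt, and T. M. Antonsen, Chaos \textbf{21}, 025112 (2011).
\bibitem{PD16} B. Pietras and A. Daffertshofer, Chaos \textbf{26}, 103101 (2016); arXiv:1608.02723.
\bibitem{DF18} H. Dietert and B. Fernandez, Proc. R. Soc. A \textbf{474}, 20180467 (2018); arXiv:1801.01309.
\bibitem{CP22} R. Cestnik and A. Pikovsky, Chaos \textbf{32}, 113126 (2022); arXiv:2207.02302.
\bibitem{GMP17} R. Gallego, E. Montbri\'o, and D. Paz\'o, Phys. Rev. E \textbf{96}, 042208 (2017); arXiv:1705.11065.
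\bibitem{PMG19} D. Paz\'o, E. Montbri\'o, and R. Gallego, J. Phys. A \textbf{52}, 154001 (2019); arXiv:1809.09456.
\bibitem{PG20} D. Paz\'o and R. Gallego, Chaos \textbf{30}, 073139 (2020); see also their Comment, arXiv:2101.04612.
\bibitem{OS16} K. P. O'Keeffe and S. H. Strogatz, Phys. Rev. E \textbf{93}, 062203 (2016); arXiv:1603.08803.
\bibitem{Lan05} C. Lancellotti, Transport Theory Statist. Phys. \textbf{34}, 523 (2005).
\bibitem{Ryoo} S.-Y. Ryoo, \emph{Almost global convergence of the Winfree model}, arXiv:2601.01203.
\bibitem{KL26} C. Kuehn and G. Landi, \emph{Unstable manifolds for the Kuramoto model: Convergence to the Ott--Antonsen manifold}, arXiv:2608.24453.
\bibitem{ZLPT07} R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E \textbf{76}, 046102 (2007).
\bibitem{KLF21} V. Klinshov, L. L\"ucken, and P. Feketa, Chaos \textbf{31}, 031102 (2021).
\bibitem{WS94} S. Watanabe and S. H. Strogatz, Physica D \textbf{74}, 197 (1994).
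\bibitem{MMS09} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos \textbf{19}, 043104 (2009).
\bibitem{VW96} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes} (Springer, New York, 1996).
\bibitem{Dan45} H. E. Daniels, Proc. R. Soc. Lond. A \textbf{183}, 405 (1945).
\bibitem{MPR15} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).
\end{thebibliography}

\end{document}
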